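\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{bm,bbm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathbb{P}}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of strong mixing for multivariate Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boly, Cheysson and Nguyen showed that a stationary multivariate linear Hawkes process whose reproduction functions have a moment of order $1+\beta$ is strongly mixing at rate $\tau^{-\gamma}$ for every $\gamma<\beta$.
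We give a one-page proof that uses only first moments of the process and also covers $\gamma=\beta$.
As an application, we show that well separated blocks of the process are close to independent in total variation.
\end{abstract}

\section{Introduction}

In a linear Hawkes process \citep{Hawkes1971}, an event either occurs spontaneously or is triggered by an earlier one.
Each spontaneous event thus founds a cluster of descendants, and different clusters evolve independently \citep{Hawkes1974}.
Inference from one long trajectory requires a bound on the dependence between distant parts of it, and the strong mixing coefficient $\alpha(\tau)$ of \citet{Rosenblatt1956} is a common way to measure this dependence across a gap of length $\tau$.

Much of what is known about the long-time behaviour of the process comes from asking when the clusters founded before a given date die out.
This question underlies the rates of convergence to equilibrium of \citet{Bremaud2002}, the simulation method of \citet{Moller2005}, the approximation by independent blocks of \citet{Reynaud2006}, and the regeneration times of \citet{Graham2021}.
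For nonlinear processes, one couples two solutions and bounds their mean discrepancy by a convolution inequality, following \citet{Bremaud1996}; see \citet{Raad2019} for moments of coupling times and \citet{Cheng2026} for multivariate limit theorems.

Polynomial rates of strong mixing were obtained by another route.
For a univariate process whose reproduction function has a moment of order $1+\beta$, \citet{Cheysson2022} proved that $\alpha(\tau)=\mathcal O(\tau^{-\beta})$.
\citet[Theorem~3.1]{Boly2023} then treated the multivariate case, with any exponent $\gamma<\beta$, and theirs is the only proof of that statement we know.
It uses positive association and an extension of a covariance inequality of \citet{Poinas2019} to pass from events to counts.
The covariance of the counts is then expanded over clusters and over pairs of generations.
Since birth times and generation sizes are dependent when there are several types, they are separated by H\"older's inequality with three exponents.
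This step loses the endpoint $\gamma=\beta$, and it calls for a study of the Laplace transform of a multitype Galton--Watson process.

In this note we prove the multivariate theorem, endpoint included, without any of these tools.
The mixing coefficient is at most the mean number of points after time $\tau$ that descend from immigrants arrived before time $0$.
A single induction shows that the mean density of these descendants is at most a constant times $(1+\varepsilon t)^{-1-\beta}$, and the theorem follows by integration.

The ingredients are classical.
Splitting the clusters by their founding date is the idea of the works on extinction cited above, and our use of it is closest to that of \citet{Reynaud2006}; see also \citet{Heinrich1994} for mixing bounds on Poisson cluster processes in terms of the cluster diameter.
The induction uses a submultiplicative weight, a standard device for convolution equations \citep{Gelfand1964}, taken close enough to $1$ to preserve subcriticality.
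It is the polynomial version of the usual small exponential tilt, as used for instance by \citet[proof of Proposition~5.1]{Leblanc2025}.
Our contribution is to combine the two so that nothing else has to be estimated: neither the length of a cluster nor the moments of a resolvent appear.

The model is recalled in Section~\ref{sec:def}.
Section~\ref{sec:main} states the theorem and its application, which are proved in Sections~\ref{sec:proof} and~\ref{sec:proof_blocks}.

\section{Main definitions}\label{sec:def}

\subsection{Notation}

Fix $d\ge1$; the indices $i$ and $j$ range over the types $1,\dots,d$.
A multivariate point process $\N=(N_1,\dots,N_d)$ is a random element of the space $\mathfrak N$ of $d$-tuples of locally finite counting measures on $\R$.
For an interval $I$, we write $\N_{|I}$ for the restriction of $\N$ to $I$, and $\mathcal E(I)$ for the $\sigma$-algebra on $\mathfrak N$ generated by the counts of the Borel subsets of $I$.
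Two configurations that agree on $I$ belong to the same sets of $\mathcal E(I)$.
We also write $t_+=\max(t,0)$ and $\lVert\mathbf x\rVert_1=\sum_j|x_j|$.

\subsection{The multivariate linear Hawkes process}

The parameters are baseline intensities $\eta_j>0$ and integrable reproduction functions $h_{ij}:\R\to[0,\infty)$ that vanish on $(-\infty,0)$.

\begin{assumption}\label{ass:sub}
The matrix $\M$ with entries $M_{ij}=\int_0^\infty h_{ij}(s)\,\dd s$ has spectral radius smaller than $1$.
\end{assumption}

The Hawkes process $\N$ is the stationary point process with finite mean rates whose $j$-th component has conditional intensity
\[
\lambda_j(t)=\eta_j+\sum_{i=1}^d\int_{(-\infty,t)}h_{ij}(t-s)\,N_i(\dd s).
\]
Like \citet[Section~2.2]{Boly2023}, we work with its equivalent description by clusters (\citealp{Hawkes1974}; \citealp[Example~8.3(c)]{Daley2003}), in which $N_j$ records the birth times of the individuals of type $j$ in the following population.
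\begin{itemize}
\item Generation $0$ consists of the immigrants. Those of type $j$ form a Poisson process on $\R$ of rate $\eta_j$, and these $d$ processes are independent.
\item Given generations $0,\dots,k$, each member of generation $k$, of type $i$ and born at time $x$ say, has children of type $j$ at the points of a Poisson process of intensity $h_{ij}(\cdot-x)$. These processes are independent over all parents and all $j$, and the children form generation $k+1$.
\end{itemize}
A cluster is an immigrant together with all its descendants.
This description is the only fact about Hawkes processes that we use.

By Assumption~\ref{ass:sub}, the vector of mean rates $\mathbf m^\intercal=\bm\eta^\intercal\sum_{k\ge0}\M^k$ is finite, and it satisfies
\begin{equation}\label{eq:m}
m_j=\eta_j+\sum_{i=1}^d m_iM_{ij}.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Strong mixing of the multivariate Hawkes process}

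For $\tau\ge0$, the strong mixing coefficient of $\N$ is
\[
\alpha_\N(\tau)=\sup_{t\in\R}\ \sup\Bigl\{\bigl|\Cov\bigl(\1_{\mathcal A}(\N),\1_{\mathcal B}(\N)\bigr)\bigr| :
\mathcal A\in\mathcal E\bigl((-\infty,t]\bigr),\ \mathcal B\in\mathcal E\bigl((t+\tau,\infty)\bigr)\Bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $\N$ be a stationary multivariate Hawkes process satisfying Assumption~\ref{ass:sub}, and suppose that, for some $\beta>0$,
\begin{equation}\label{eq:moment}
\max_{1\le i,j\le d}\int_0^\infty s^{1+\beta}h_{ij}(s)\,\dd s<\infty.
\end{equation}
Then there is an $\varepsilon>0$ such that, for all $\tau\ge0$,
\[
\alpha_\N(\tau)\le r(\tau):=\frac{2\lVert\mathbf m\rVert_1}{\beta\varepsilon}\,(1+\varepsilon\tau)^{-\beta}.
\]
In particular, $\alpha_\N(\tau)=\mathcal O(\tau^{-\gamma})$ as $\tau\to\infty$, for every $0<\gamma\le\beta$.
\end{theorem}

The hypotheses are those of \citet[Theorem~3.1]{Boly2023}, whose conclusion is the last assertion for $\gamma<\beta$.
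One may take any $\varepsilon>0$ that satisfies the inequalities \eqref{eq:eps} below.

\subsection{An application to statistics}

Blocking arguments replace separated pieces of a trajectory by independent pieces with the same laws.
The proof of Theorem~\ref{thm:main} also bounds the cost of this replacement in the total variation distance $d_{\mathrm{TV}}(P,Q)=\sup_C|P(C)-Q(C)|$.
The following is a multivariate counterpart, under a polynomial moment, of the block approximation of \citet{Reynaud2006}.

\begin{proposition}\label{prop:blocks}
Under the hypotheses of Theorem~\ref{thm:main}, let $I_k=(a_k,b_k]\cap\R$, $1\le k\le n$, be nonempty intervals with $a_k\ge b_{k-1}+\tau$ for $k\ge2$, where $a_1=-\infty$ and $b_n=\infty$ are allowed.
Let $P$ be the joint law of $(\N_{|I_1},\dots,\N_{|I_n})$ and let $P_1,\dots,P_n$ be its marginals.
Then
\[
d_{\mathrm{TV}}(P,\,P_1\otimes\dots\otimes P_n)\le2(n-1)\,r(\tau).
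\]
\end{proposition}

For two half-lines, the left-hand side is the coefficient of absolute regularity, which is therefore $\mathcal O(\tau^{-\beta})$ as well.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Layout of the proof}

Write $\N=\N^-+\N^+$, where $\N^-$ consists of the clusters whose immigrant arrives in $(-\infty,0]$, and $\N^+$ of the other clusters.
Let $D_\tau$ be the event that $\N^-$ has a point in $(\tau,\infty)$.

\begin{lemma}\label{lem:cut}
For all $\tau\ge0$, we have $\alpha_\N(\tau)\le\P(D_\tau)$.
\end{lemma}

\begin{lemma}\label{lem:mean}
There is an $\varepsilon>0$ such that, for every type $j$ and every Borel set $B\subset\R$,
\[
\E N_j^-(B)\le\int_B\frac{2m_j}{(1+\varepsilon t_+)^{1+\beta}}\,\dd t.
\]
\end{lemma}

The theorem follows from these two lemmas and Markov's inequality:
\begin{equation}\label{eq:end}
\alpha_\N(\tau)\le\P(D_\tau)\le\sum_{j=1}^d\E N_j^-\bigl((\tau,\infty)\bigr)
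\le\int_\tau^\infty\frac{2\lVert\mathbf m\rVert_1}{(1+\varepsilon t)^{1+\beta}}\,\dd t=r(\tau).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cut}: removing the old clusters}

By stationarity, it suffices to consider $\mathcal A\in\mathcal E((-\infty,0])$ and $\mathcal B\in\mathcal E((\tau,\infty))$.
Set
\[
X=\1_{\mathcal A}(\N),\qquad Y=\1_{\mathcal B}(\N),\qquad Y^+=\1_{\mathcal B}(\N^+).
\]
The processes $\N^-$ and $\N^+$ are independent, since they attach independent clusters to the Poisson immigrants of two disjoint sets.
No child is born before its parent, so $\N^+$ has no point in $(-\infty,0]$.
Hence $X=\1_{\mathcal A}(\N^-)$ is independent of $Y^+$.
Outside $D_\tau$, the processes $\N$ and $\N^+$ agree on $(\tau,\infty)$, so that $Y=Y^+$.
Therefore
\[
|\Cov(X,Y)|=\bigl|\E\bigl[(X-\E X)(Y-Y^+)\bigr]\bigr|\le\P(Y\ne Y^+)\le\P(D_\tau).\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:mean}: the mean density of the old clusters}

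Let $w(t)=(1+\varepsilon t_+)^{1+\beta}$, with $\varepsilon\in(0,1]$ to be chosen.
Since $t_+\le(t-s)_++s_+$, and $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$, we have
\begin{equation}\label{eq:w}
w=1\ \text{ on }(-\infty,0],\qquad w(t)\le w(t-s)\,w(s)\ \text{ for all }s,t\in\R.
\end{equation}
We choose $\varepsilon$ so that
\begin{equation}\label{eq:eps}
\eta_j+\sum_{i=1}^d2m_i\int_0^\infty w(s)h_{ij}(s)\,\dd s\le2m_j\qquad\text{for all }j.
\end{equation}
This is possible because $(1+s)^{1+\beta}h_{ij}(s)$ is integrable by \eqref{eq:moment}: by dominated convergence and \eqref{eq:m}, the left-hand side tends to $2m_j-\eta_j<2m_j$ as $\varepsilon\to0$.

Now count the individuals of $\N^-$ that have type $j$ and generation less than $k$.
Their mean number in $B$ is $\int_Bu_{k,j}(t)\,\dd t$, where $u_{0,j}=0$ and
\[
u_{k+1,j}(t)=\eta_j\1_{\{t\le0\}}+\sum_{i=1}^d\int_0^\infty u_{k,i}(t-s)\,h_{ij}(s)\,\dd s.
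\]
Indeed, an individual of generation less than $k+1$ is either an immigrant or the child of an individual of generation less than $k$, and a parent of type $i$ born at $x$ has on average $\int_Bh_{ij}(t-x)\,\dd t$ children of type $j$ in $B$.

We claim that $w\,u_{k,j}\le2m_j$ on $\R$ for all $k$ and $j$.
This is clear for $k=0$.
If it holds at rank $k$ for all types, then \eqref{eq:w} and \eqref{eq:eps} give
\[
w(t)\,u_{k+1,j}(t)\le\eta_j+\sum_{i=1}^d\int_0^\infty\underbrace{w(t-s)\,u_{k,i}(t-s)}_{\le\,2m_i}\;w(s)h_{ij}(s)\,\dd s\le2m_j,
\]
which proves the claim.
By monotone convergence,
\[
\E N_j^-(B)=\lim_{k\to\infty}\int_Bu_{k,j}(t)\,\dd t\le\int_B\frac{2m_j}{w(t)}\,\dd t.
\]
This proves Lemma~\ref{lem:mean}, and with it Theorem~\ref{thm:main}.\qed

\begin{remark}
The induction uses only \eqref{eq:w} and \eqref{eq:eps}.
If $\int_0^\infty e^{as}h_{ij}(s)\,\dd s<\infty$ for some $a>0$ and all $i,j$, both hold for $w(t)=e^{\varepsilon t_+}$ with $\varepsilon\in(0,a]$ small enough.
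The same proof then gives $\alpha_\N(\tau)\le2\lVert\mathbf m\rVert_1\varepsilon^{-1}e^{-\varepsilon\tau}$, the multivariate form of the exponential rate of \citet{Cheysson2022}.
\end{remark}

\section{Proof of Proposition~\ref{prop:blocks}}\label{sec:proof_blocks}

Set $b_0=-\infty$.
Let $\N^k$ consist of the clusters whose immigrant arrives in $(b_{k-1},b_k]$, and let $Q_k$ be the law of $\N^k_{|I_k}$.
The processes $\N^1,\dots,\N^n$ are independent, so these restrictions have joint law $Q=Q_1\otimes\dots\otimes Q_n$.

The restrictions $\N_{|I_k}$ and $\N^k_{|I_k}$ can differ only if a cluster founded in $(-\infty,b_{k-1}]$ has a point after $a_k$.
This is impossible for $k=1$.
For $k\ge2$, it has probability at most $\P(D_\tau)\le r(\tau)$, by translation invariance of the cluster construction and \eqref{eq:end}.
A union bound gives $d_{\mathrm{TV}}(P,Q)\le(n-1)\,r(\tau)$.
Moreover, total variation is subadditive over product measures, so
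\[
d_{\mathrm{TV}}(Q,\,P_1\otimes\dots\otimes P_n)\le\sum_{k=1}^nd_{\mathrm{TV}}(Q_k,P_k)\le(n-1)\,r(\tau).
\]
The triangle inequality completes the proof.\qed

\end{document}
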